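\documentclass[10pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cW}{\mathcal W}
\newcommand{\Cent}{\mathrm{C}}
\newcommand{\Csep}{\mathrm{C}_{\mathrm{sep}}}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\id}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{\large\bfseries Entangled inputs can increase the capacity of\\ quantum-classical broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a memoryless channel measures its input and delivers only classical outputs, entangling different channel uses does not increase the capacity to a single receiver. Tikku, Berta, and Renes proved that it does not increase the private capacity against a classical eavesdropper either. We show that this fails for the broadcast of independent messages. We give an explicit measurement channel with nine classical receivers for which entangled inputs achieve a higher sum rate than any code with separable inputs, of any block length. The advantage is unbounded in the number of receivers: for every $K$ there is a $K$-receiver measurement channel for which the ratio of the two sum capacities is at least $K/(14\sqrt K+14)$, whereas it never exceeds $K$. In both cases it suffices to entangle pairs of channel uses. For two receivers we show that entangled inputs still obey the outer bound of Nair and El Gamal. Whether they can help with two to eight receivers is left open.
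\end{abstract}

\section{Introduction}\label{sec:intro}

Entangling the inputs to several uses of a quantum channel can raise the rate of classical communication~\cite{hastings}. One expects this to require that some entanglement survives the channel. Indeed, there is no gain when the channel is a measurement~\cite{holevo}, or more generally when it is entanglement-breaking~\cite{shor}. Tikku, Berta, and Renes~\cite{tbr} carried this principle over to wiretap channels. They proved that entangled inputs are useless when the receiver and the eavesdropper are both classical, while non-additivity can occur as soon as one of them is quantum. They closed by asking how little quantumness is needed for non-additivity, and named the broadcast channel as the next case to examine.

In this paper we ask whether a quantum sender alone is enough to make entanglement useful for broadcasting. A \emph{measurement broadcast channel} $\cW$ applies a fixed measurement to Alice's input system $A$ and hands a classical output $Y_r$ to each receiver $r=1,\dots,K$. Alice holds independent uniform messages $M=(M_1,\dots,M_K)$, where $M_r$ takes $\lfloor e^{nR_r}\rfloor$ values. She encodes them into a state of $n$ input systems, each of which is measured separately, and receiver $r$ must recover $M_r$ from $Y_r^n$. There is no feedback, no cooperation between receivers, and no pre-shared entanglement. The rates are achievable if the average probability of error tends to zero with $n$.

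Let $\Cent(\cW)$ be the supremum of $\sum_rR_r$ over achievable rates. Let $\Csep(\cW)$ be the same supremum when every codeword is fully separable across the $n$ uses. Additivity for measurements~\cite{holevo} implies that no single rate $R_r$ can exceed what product inputs achieve for that receiver alone. Hence
\begin{align}\label{eq:trivial}
\Csep(\cW)\leq\Cent(\cW)\leq K\,\Csep(\cW)\,.
\end{align}
The quantity $\Csep(\cW)$ is the sum capacity of a classical broadcast channel whose input letters are the states of $A$. It already accounts for every multi-letter classical coding scheme, and no single-letter formula for it is known. To separate $\Cent$ from $\Csep$ it is therefore not enough to beat an inner bound such as Marton's~\cite{marton}. One needs a converse that holds for all separable codes and fails for entangled ones.

Our main result is that such separations exist and can be arbitrarily large. We construct an explicit channel with nine receivers and $\Cent(\cW)>\Csep(\cW)$, and for every $K$ we prove the existence of a $K$-receiver channel with
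\begin{align}\label{eq:main}
\Cent(\cW)\geq\frac{K}{14(\sqrt K+1)}\,\Csep(\cW)>0\,.
\end{align}
All of these channels have finite-dimensional inputs and finite output alphabets. Thus entanglement can multiply the capacity of a memoryless channel by any factor, given enough receivers, although none of them ever holds a quantum system.

Both constructions rest on one mechanism. The measurement outcome is a direction in a high-dimensional space, and each receiver sees it in a reference frame selected by a classical part of the input. A separable input can only bias this direction, and a bias that suits one receiver's frame need not suit the others. A maximally entangled pair instead biases the angle between two outcomes. This angle is unchanged when both outcomes are rotated alike, and in high dimension it carries almost as much information as a fully biased direction.

Quantum broadcast channels have been studied since~\cite{yhd}; see~\cite{wdw} for a class with single-letter capacity regions and~\cite{bgss} for recent work on confidential messages. The closest earlier results that we know of are the superadditivity effects of~\cite{czekaj,grudka} in networks with several senders, where~\cite{grudka} includes entanglement-breaking components. A different line of work asks whether entanglement shared in advance between terminals helps over classical channels~\cite{yaojafar,mizrahi}. To our knowledge, no memoryless channel with one sender and only classical outputs was known to have a larger capacity with entangled inputs.

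We borrow several ideas. Entangled pairs are known to help against an unknown rotation that stays the same over several uses~\cite{brs,banaszek}; our channels have no such memory, and it is Alice who repeats the frames. Our converse for~\eqref{eq:main} uses auxiliary receivers, as in~\cite{goharinair}, and selects them by an energy increment argument of the kind used for weak regularity lemmas~\cite{friezekannan}. It also relies on properties of the free group~\cite{hp,ht}, which has appeared in additivity questions before~\cite{collins}.

Section~\ref{sec:setting} introduces the channels that we use and Section~\ref{sec:properties} collects their basic properties. Section~\ref{sec:two} shows why the standard converse cannot give a separation for two receivers. The nine-receiver example is in Section~\ref{sec:nine}, and~\eqref{eq:main} is proved in Section~\ref{sec:many}.

\section{Setting}\label{sec:setting}

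\subsection{Systems}

A measurement broadcast channel is given by a POVM $\{\Lambda_A^{y_1\dots y_K}\}$ on a finite-dimensional system $A$, and receiver $r$ obtains the component $y_r$ of the outcome. We index channel uses by $i$ and write $Y^{<i}$ and $Y^{>i}$ for the outputs before and after use $i$.

For even $d\geq16$, let $\gamma_1,\dots,\gamma_d$ be anticommuting Hermitian unitaries on $d/2$ qubits. For $x\in\RR^d$ put $\gamma(x):=\sum_ax_a\gamma_a$, so that $\gamma(x)^2=|x|^2\id$. The \emph{Bloch vector} of a state $\rho$ has components $v_a:=\tr[\rho\gamma_a]$. It satisfies $|v|\leq1$, since $|v|^2=\tr[\rho\gamma(v)]\leq|v|$. As in Tsirelson's construction~\cite{tsirelson}, there is a maximally entangled state $\Phi$ of two such systems with
\begin{align}\label{eq:phi}
\tr[\Phi\,(\gamma_a\otimes\gamma_b)]=\delta_{ab}\,.
\end{align}
Indeed, the standard maximally entangled state has this property with $\gamma_b^T$ in place of $\gamma_b$, and for even $d$ the two families are unitarily equivalent.

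\subsection{Entropies}

All logarithms are natural. We write $D(\cdot\|\cdot)$ for the relative entropy and $I(U:Y|T)$ for the conditional mutual information of classical random variables. For a random vector $x$ we set $\Var(x):=\EE|x-\EE x|^2$. Real $d\times d$ matrices are regarded as vectors with the normalized inner product $\ip FS:=\tr[F^TS]/d$, so that orthogonal matrices have length one; $\|S\|$ denotes the operator norm. The unit of rate and the size of our error terms are
\begin{align}
\kappa:=\frac1{2d}\qquad\text{and}\qquad\delta:=\frac{3}{5d^2}\,.
\end{align}

\subsection{Frame Channels}

Let $\mu$ be the uniform probability measure on the unit sphere of $\RR^d$. The operators $(\id+\gamma(\xi))\,\mu(\mathrm d\xi)$ form a POVM. On a state with Bloch vector $v$, its outcome $\xi$ has density $1+\ip\xi v$.

\begin{definition}\label{def:frame}
A frame channel with $K$ receivers is specified by orthogonal $d\times d$ matrices $O_{s,m,r}$, where $s\in\{1,2\}$, $m\in\{\pm1\}^K$, and $r\in\{1,\dots,K\}$. Its input consists of a label register and $d/2$ qubits. The channel reads the label $j=(s,m)$ in the computational basis, measures the qubits to obtain $\xi$, and draws an independent $\omega\sim\mu$. Receiver $r$ obtains
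\begin{align}
Y_r=(O_{1,m,r}\,\xi,\ \omega)\quad\text{if }s=1\,,\qquad Y_r=(\omega,\ O_{2,m,r}\,\xi)\quad\text{if }s=2\,.
\end{align}
\end{definition}

Let $\hat O_{j,r}:\RR^d\to\RR^d\oplus\RR^d$ be the isometry that applies $O_{s,m,r}$ and places the result in the $s$th summand. For an input with label $j$ and Bloch vector $v$, the density of $Y_r$ with respect to $\mu\otimes\mu$ is
\begin{align}\label{eq:signal}
1+\ip yb\qquad\text{with}\qquad b=\hat O_{j,r}\,v\,.
\end{align}
We call $b$ the \emph{signal} of receiver $r$.

\section{Properties of frame channels}\label{sec:properties}

Frame channels are very noisy, so their mutual informations are essentially variances. The following estimates are proved in Appendix~\ref{app:variance}.

\begin{lemma}[Information as variance]\label{lem:variance}
Let $U\to x\to Y$ be a Markov chain. Suppose that either
\begin{enumerate}
\item[(a)] $x$ is a signal and $Y$ has the density~\eqref{eq:signal}, or
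\item[(b)] $x$ is a real $d\times d$ matrix with $\|x\|\leq1$ and $Y$ has density $1+\ip{y'}{xy}$ at the point $(y,y')$.
\end{enumerate}
Then the law $P_x$ of $Y$ given $x$ satisfies $0\leq D(P_x\|\mu\otimes\mu)-\kappa|x|^2\leq\delta$, the first inequality being strict for $x\neq0$, and
\begin{align}\label{eq:variance}
\big|\,I(U:Y)-\kappa\Var(\EE[x|U])\,\big|\leq\delta\,.
\end{align}
If instead
\begin{enumerate}
\item[(c)] $|x|\leq2$ and $Y=x/\sqrt d+N$ for an independent standard Gaussian vector $N$,
\end{enumerate}
then~\eqref{eq:variance} holds with $256/d^2$ in place of $\delta$.
\end{lemma}

We will also use the Gaussian power bound. If $N$ is standard Gaussian and independent of $(U,T,x)$, then
\begin{align}\label{eq:power}
I(U:x/\sqrt d+N\,|\,T)\leq\kappa\,\EE|x|^2\,.
\end{align}
All of our entangled codes are of the following form.

\begin{lemma}[Pair code]\label{lem:pair}
For a frame channel, let $S_r(m):=O_{2,m,r}O_{1,m,r}^T$. Let $m$ be uniform on $\{\pm1\}^K$, and let $Z_r$ have density $1+\ip{y'}{S_r(m)y}$ given $m$. Then all rates $R_r<\frac12I(m_r:Z_r)$ are simultaneously achievable, with inputs that are entangled only within pairs of uses. Any such rates remain achievable after a sufficiently fine finite quantization of the outputs.
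\end{lemma}

\begin{proof}
Given $m$, Alice sends the two halves of $\Phi$ with labels $(1,m)$ and $(2,m)$. By~\eqref{eq:phi} and $\tr\gamma_a=0$, the outcomes have joint density $1+\ip{\xi'}{\xi}$. Receiver $r$ keeps $Z_r=(O_{1,m,r}\xi,\,O_{2,m,r}\xi')$, which has the stated density. Now encode each $M_r$ into a sequence of bits $m_r$, using independent, uniformly random codebooks. Averaged over the other codebooks, receiver $r$ sees the memoryless channel $m_r\to Z_r$, so Shannon's coding theorem and a union bound give the rates. Finally, $I(m_r:Z_r)$ is the supremum of the mutual informations obtained from finite partitions of the two spheres.
\end{proof}

Quantizing the outputs cannot increase $\Csep$. We may therefore prove our converses for continuous outputs and pass to finite alphabets at the end.

Next, consider a separable code. For each message tuple, the output distribution is a mixture of distributions produced by product states with definite labels. Choosing the component with the smallest error does not increase the average error. Hence we may assume that the label $j_i$ and the Bloch vector $v_i$ of use $i$ are functions of $M$, and that different uses are independent given $M$. We call this a \emph{product code}, and write $b_{r,i}:=\hat O_{j_i,r}v_i$ for its signals.

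\begin{lemma}[Gaussian replacement]\label{lem:gauss}
For a product code, let $G_{r,i}:=b_{r,i}/\sqrt d+N_{r,i}$ with independent standard Gaussian $N_{r,i}$. Then
\begin{align}
I(M_r:Y_r^n)\leq n(\kappa+\delta)\qquad\text{and}\qquad I(M_r:Y_r^n)\leq I(M_r:G_r^n)+\frac{257\,n}{d^2}\,.
\end{align}
\end{lemma}

\begin{proof}
The first bound follows from $I(M:Y_r^n)\leq\sum_i\EE\,D(P_{b_{r,i}}\|\mu\otimes\mu)$. For the second, replace one output at a time. With $T_i:=(Y_r^{<i},G_r^{>i})$ this gives
\begin{align}
I(M_r:Y_r^n)-I(M_r:G_r^n)=\sum_i\big[I(M_r:Y_{r,i}|T_i)-I(M_r:G_{r,i}|T_i)\big]\,.
\end{align}
Conditioned on $T_i$, parts (a) and (c) of Lemma~\ref{lem:variance} approximate the two terms by the same variance.
\end{proof}

\section{Two receivers}\label{sec:two}

The additivity proof of~\cite{tbr} rests on the observation that conditioning on the outputs of other uses simply prepares a state at the input of the remaining use. The same observation extends the outer bound of Nair and El Gamal~\cite{neg} to entangled inputs.

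\begin{theorem}\label{thm:two}
Let $\cW$ be a measurement broadcast channel with two finite outputs $Y$ and $Z$. Every achievable pair $(R_1,R_2)$ lies in the closure of the set of pairs that satisfy
\begin{align}
R_1&\leq I(U:Y)\,,& R_1+R_2&\leq I(U:Y)+I(X:Z|U)\,,\\
R_2&\leq I(V:Z)\,,& R_1+R_2&\leq I(V:Z)+I(X:Y|V)
\end{align}
for some finite Markov chain $(U,V)\to X\to(Y,Z)$, where $X$ is a pure input state of a single use.
\end{theorem}

\begin{proof}
Let $U_i:=(M_1,Y^{<i},Z^{>i})$ and $V_i:=(M_2,Y^{<i},Z^{>i})$. Draw $X_i$ from a spectral decomposition of the state of the $i$th input conditioned on $(U_i,V_i)$. The chain $(U_i,V_i)\to X_i\to(Y_i,Z_i)$ then reproduces the true law of $(U_i,V_i,Y_i,Z_i)$. We have $I(M_1:Y^n)\leq\sum_iI(U_i:Y_i)$ and
\begin{align}
I(M_1:Y^n)+I(M_2:Z^n|M_1)&\leq\sum_i\big[I(M_1Y^{<i}:Y_i)+I(M_2Y^{<i}:Z_i|M_1Z^{>i})\big]\\
&=\sum_i\big[I(U_i:Y_i)+I(M_2:Z_i|U_i)\big]\,.
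\end{align}
The equality is the Csisz\'ar--K\"orner identity $\sum_iI(Y^{<i}:Z_i|M_1Z^{>i})=\sum_iI(Z^{>i}:Y_i|M_1Y^{<i})$~\cite{ck}. Moreover, $I(M_2:Z_i|U_i)\leq I(X_i:Z_i|U_i)$. The other two bounds follow by symmetry. Now apply Fano's inequality and include a uniformly random $i$ in $U$ and $V$.
\end{proof}

Entangled inputs are therefore useless whenever this bound is tight for separable inputs, for instance when one receiver is more capable than the other~\cite{elgamal}. Also, $I(U:Y)+I(X:Z|U)\leq I(X:YZ)$ for \emph{every} joint law of $Y$ and $Z$ given $X$ with the correct marginals. So Sato's cooperative bound~\cite{sato} holds for entangled inputs, even if it is evaluated on a joint law that no measurement can produce. With more receivers this is no longer true.

\section{Nine receivers}\label{sec:nine}

\begin{theorem}\label{thm:nine}
There is a measurement broadcast channel $\cW$ with nine receivers and finite output alphabets such that $\Cent(\cW)>\Csep(\cW)$.
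\end{theorem}

The channel is built from the bipartite graph in Fig.~\ref{fig:theta}. Its vertex classes are $\mathcal V_1=\{a_0,a_1,a_2,a_3\}$ and $\mathcal V_2=\{b_0,b_1,b_2,b_3\}$, and its edges form the three paths $a_0\,b_p\,a_p\,b_0$ for $p=1,2,3$. We think of each vertex as a link, and of each edge as a receiver who listens to the two links at its ends. Each link $\ell$ has a frame $O_\ell(m)$, and for the receiver $r=\{a,b\}$ with $a\in\mathcal V_1$ and $b\in\mathcal V_2$ we set
\begin{align}\label{eq:graph}
O_{1,m,r}:=O_a(m)\,,\qquad O_{2,m,r}:=O_b(m)\,.
\end{align}
Thus, for label $(s,m)$, the four links in $\mathcal V_s$ carry rotated copies of $\xi$ and the other four carry noise.

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=1.5pt}]
\node[fill=black!15] (a0) at (0,0) {$a_0$};
\node (b0) at (6,0) {$b_0$};
\foreach \p/\y in {1/1,2/0,3/-1}{
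  \node (b\p) at (2,\y) {$b_\p$};
  \node[fill=black!15] (a\p) at (4,\y) {$a_\p$};
  \draw (a0) -- (b\p) -- (a\p) -- (b0);
}
\end{tikzpicture}
\caption{Eight links (vertices) and nine receivers (edges). In each channel use, either the shaded or the unshaded links are active.}
\label{fig:theta}
\end{figure}

To define the frames, take $d$ divisible by four and identify $\RR^d$ with $\mathbb H^{d/4}$. A unit quaternion $q$ acts by left multiplication as an orthogonal matrix with normalized trace $\operatorname{Re}q$. Let $\mathsf i_1,\mathsf i_2,\mathsf i_3$ be the imaginary units. Write $m_{p1},m_{p2},m_{p3}$ for the bits on the edges of path $p$, in order, and put
\begin{align}
t_p:=m_{p1}m_{p2}m_{p3}\,,\qquad w:=\frac{t_1\mathsf i_1+t_2\mathsf i_2+t_3\mathsf i_3}{\sqrt3}\,.
\end{align}
The unit quaternion $(t_p\mathsf i_p)^{-1}w$ has real part $1/\sqrt3$. Let $h_p$ be its cube root with real part
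\begin{align}
\varrho:=\cos\Big(\frac13\arccos\frac1{\sqrt3}\Big)\,,
\end{align}
and choose
\begin{align}
O_{a_0}:=1\,,\qquad O_{b_p}:=m_{p1}h_p\,,\qquad O_{a_p}:=m_{p1}m_{p2}h_p^2\,,\qquad O_{b_0}:=w=t_p\mathsf i_ph_p^3\,.
\end{align}
Here $w$ is the familiar random access encoding of three bits~\cite{antv}. Its error is spread evenly along each path, as in a chained Bell inequality~\cite{bc}.

\begin{proof}[Proof of Theorem~\ref{thm:nine}]
First consider a product code. The error probability of each receiver depends only on that receiver's marginal channel. These marginals do not change if we let the eight links be independent given $(j_i,v_i)$, each with its original distribution. An observer of all links can then decode all messages. In each use, the relative entropy of the eight links with respect to $\mu^{\otimes8}$ is at most $4(\kappa+\delta)$ by Lemma~\ref{lem:variance}. Fano's inequality gives
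\begin{align}\label{eq:cutset}
\Csep(\cW)\leq4(\kappa+\delta)\,.
\end{align}

Now use the pair code. On the three edges of path $p$, the matrices $S_r(m)$ are
\begin{align}
m_{p1}\,h_p\,,\qquad m_{p2}\,h_p^{-1}\,,\qquad m_{p3}\,\mathsf i_ph_p\,.
\end{align}
With $F_r=1,1,\mathsf i_p$, respectively, we therefore have
\begin{align}\label{eq:corr}
\ip{F_r}{S_r(m)}=\varrho\,m_r\qquad\text{for all }m\,.
\end{align}
Since $F_r$ has length one and does not depend on $m$, it follows that $\Var(\EE[S_r|m_r])\geq\varrho^2$. Lemmas~\ref{lem:variance} and~\ref{lem:pair} give
\begin{align}
\Cent(\cW)\geq\tfrac92(\kappa\varrho^2-\delta)\,.
\end{align}
The number $\varrho$ is the largest root of $4\varrho^3-3\varrho=1/\sqrt3$, whence $\varrho>0.9497$ and $\varrho^2>0.9019$. For $d=200$ we have $\delta=0.006\,\kappa$, so that
\begin{align}
\Cent(\cW)>4.031\,\kappa\qquad\text{and}\qquad\Csep(\cW)\leq4.024\,\kappa\,.
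\end{align}
The gap survives a sufficiently fine quantization.
\end{proof}

Inequality~\eqref{eq:cutset} is a cut-set bound: the receivers cannot jointly learn more than the total capacity of the active links. Entangled inputs violate it. The proof breaks down for them because making the links independent requires several copies of the input state.

The violation above is small, but larger graphs bring it arbitrarily close to a factor of two. Take a $\Delta$-regular bipartite graph with $c$ vertices per class and girth greater than $2\ell+2$, as provided by the bipartite double covers of the graphs in~\cite{es}. For each vertex $a$, define a vector $u_a$ indexed by the vertices. At a vertex of distance $t\leq\ell$ from $a$, its entry is $(\Delta-1)^{-t/2}$ times the product of the bits on the shortest path from $a$; all other entries vanish. Counting vertices in a tree gives, for every edge $r=\{a,b\}$,
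\begin{align}
|u_a|^2=1+\frac{\ell\Delta}{\Delta-1}\,,\qquad\ip{u_a}{u_b}=\frac{2\ell}{\sqrt{\Delta-1}}\,m_r\,.
\end{align}
In~\eqref{eq:graph}, use the frames $O_a:=\sum_xu_a(x)\Gamma_x/|u_a|$, where the $\Gamma_x$ are anticommuting real symmetric orthogonal matrices. Then~\eqref{eq:corr} holds with $F_r=\id$ and a constant $\varrho$ that tends to $2\sqrt{\Delta-1}/\Delta$ as $\ell\to\infty$. The same proof gives $\Csep\leq c(\kappa+\delta)$ and $\Cent\geq\frac12c\Delta(\kappa\varrho^2-\delta)$. For large $\ell$ and $d$, the ratio of these bounds approaches $2(\Delta-1)/\Delta$.

\section{Many receivers}\label{sec:many}

To obtain an unbounded advantage, we make the frames as unrelated as possible and replace the cut-set bound by a stronger converse.

\begin{theorem}\label{thm:many}
For every $K$ there are an integer $d$ and a measurement broadcast channel $\cW$ with $K$ receivers and finite output alphabets such that, with $\kappa=1/(2d)$,
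\begin{align}
\Cent(\cW)\geq\frac K2\,\kappa\qquad\text{and}\qquad\Csep(\cW)\leq7\big(\sqrt K+1\big)\kappa\,.
\end{align}
The lower bound is achieved by codes for which the output of each individual receiver is independent of the messages intended for the others.
\end{theorem}

Together with~\eqref{eq:trivial}, this gives~\eqref{eq:main}. The channel is a quantized frame channel with
\begin{align}\label{eq:freeframes}
O_{1,m,r}:=U_{m,r}\,,\qquad O_{2,m,r}:=m_r\,U_{m,r}\,,
\end{align}
where the $K2^K$ matrices $U_{m,r}$ are supplied by the following lemma, proved in Appendix~\ref{app:split}.

\begin{lemma}[Splitting]\label{lem:split}
Fix a finite index set, an integer $L$, and $\varepsilon>0$. For every sufficiently large even $d$ there are orthogonal $d\times d$ matrices $U_\alpha$, one for each index $\alpha$, with the following property. For every subspace $E\subseteq\RR^d$ of dimension at most $L$, there are linear maps $B_\alpha,B'_\alpha:E\to\RR^d$ such that $U_\alpha|_E=B_\alpha+B'_\alpha$ and
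\begin{align}\label{eq:split}
\Big|\sum_\alpha B_\alpha x_\alpha\Big|^2\leq(1+\varepsilon)\sum_\alpha|x_\alpha|^2\,,\qquad\sum_\alpha|B'_\alpha x|^2\leq|x|^2
\end{align}
for all $x_\alpha,x\in E$.
\end{lemma}

For Bloch vectors in a known subspace of small dimension, the lemma splits each signal in two. The first parts can all be derived from the output of one auxiliary receiver, and the second parts share a single unit of power among all receivers. Each contributes only $O(\kappa)$ to the sum rate. A general code need not stay in such subspaces, and the splitting depends on the subspace. We will therefore enlarge the subspaces step by step, with the help of side information, until no receiver can predict much of the remaining signal.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Put
\begin{align}\label{eq:parameters}
\varepsilon:=\frac1{8\sqrt K+6}\,,\qquad L:=\big\lceil2^{K+1}\sqrt K\,\big\rceil\,.
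\end{align}
Choose $d\geq2052K$ and matrices $U_{m,r}$ as in Lemma~\ref{lem:split}, with indices $\alpha=(m,r)$. Then $\delta\leq\varepsilon\kappa$ and $513K/d^2\leq\kappa/2$.

\smallskip\noindent\emph{Entangled inputs.}
By~\eqref{eq:freeframes} we have $S_r(m)=m_r\id$. In the pair code, the law of the outputs of receiver $r$ thus depends on $m_r$ alone, which gives the claimed independence. The two possible laws of $Z_r$ average to $\mu\otimes\mu$, so Lemma~\ref{lem:variance} yields $I(m_r:Z_r)>\kappa$. By Lemma~\ref{lem:pair}, every receiver obtains the rate $\kappa/2$ after a suitable quantization.

\smallskip\noindent\emph{Separable inputs.}
Let $R_1,\dots,R_K$ be achievable with product codes. Fano's inequality and Lemma~\ref{lem:gauss} imply $R_r\leq(1+\varepsilon)\kappa$. Fix a product code of length $n$ with these rates, so that
\begin{align}\label{eq:entropy}
H(M_r)\leq n(1+\varepsilon)\kappa\,.
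\end{align}
We bound $\sum_rI(M_r:G_r^n)$ in three steps.

\smallskip\noindent\emph{Step 1: Auxiliary receivers.}
Let $W$ be any random variable jointly distributed with $M$, and let $E_1,\dots,E_n\subseteq\RR^d$ be subspaces of dimension at most $L$ that are functions of $W$. Decompose $v_i=v_i'+v_i''$ with $v_i'\in E_i$ and $v_i''\perp E_i$. Apply Lemma~\ref{lem:split} to each $E_i$.\footnote{The splittings satisfying~\eqref{eq:split} form a compact convex set, and the set of pairs of a subspace and a splitting is closed. Taking the splitting of least Euclidean norm makes it a measurable function of $W$.} This writes the signal as
\begin{align}\label{eq:three}
b_{r,i}=T_{r,i}(e_{j_i}\otimes v_i')+p_{r,i}+z_{r,i}\,,\qquad z_{r,i}:=\hat O_{j_i,r}v_i''\,.
\end{align}
Here the $e_j$ are orthonormal vectors indexed by the labels, and for $x_j\in E_i$,
\begin{align}
T_{r,i}\Big(\sum_je_j\otimes x_j\Big):=\Big(\sum_mB_{m,r}\,x_{(1,m)}\,,\ \sum_mm_rB_{m,r}\,x_{(2,m)}\Big)\,.
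\end{align}
We extend $T_{r,i}$ by zero on the orthogonal complement. The vector $p_{r,i}$ equals $(B'_{m,r}v_i',0)$ if $j_i=(1,m)$, and $(0,m_rB'_{m,r}v_i')$ if $j_i=(2,m)$. The map $T_{r,i}$ depends on $W$ only, and~\eqref{eq:split} gives
\begin{align}\label{eq:norms}
\|T_{r,i}\|^2\leq1+\varepsilon\,,\qquad\sum_r|p_{r,i}|^2\leq1\,.
\end{align}
Define the auxiliary outputs
\begin{align}
V_i:=\sqrt{\frac{3(1+\varepsilon)}d}\;e_{j_i}\otimes v_i'+N_i\,,\qquad
P_{r,i}:=\sqrt{\frac3d}\;p_{r,i}+N'_{r,i}\,,\qquad
Q_{r,i}:=\sqrt{\frac3d}\;z_{r,i}+N''_{r,i}\,,
\end{align}
where the noise vectors are standard Gaussian and independent of each other and of $(M,W)$. We write $V,P_r,Q_r$ for the corresponding sequences of length $n$. Note that $V$ is the same for all receivers.

These outputs suffice to simulate $G_r^n$. With $T:=T_{r,i}/\sqrt{1+\varepsilon}$ and a further standard Gaussian vector $N$, consider
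\begin{align}
\frac1{\sqrt3}\Big(TV_i+(\id-TT^T)^{1/2}N+P_{r,i}+Q_{r,i}\Big)\,.
\end{align}
By~\eqref{eq:three}, given $(M,W)$ this is $b_{r,i}/\sqrt d$ plus standard Gaussian noise, independently for each $i$. Data processing and the chain rule give
\begin{align}\label{eq:chain}
I(M_r:G_r^n)\leq I(M_r:WV)+I(M_r:Q_r|WV)+I(M_r:P_r|WVQ_r)\,.
\end{align}
Since the messages are independent, \eqref{eq:power} and~\eqref{eq:norms} bound the first and last terms by
\begin{align}
\sum_rI(M_r:WV)\leq I(M:WV)&\leq I(M:W)+3(1+\varepsilon)n\kappa\,,\\
\sum_rI(M_r:P_r|WVQ_r)&\leq3n\kappa\,.
\end{align}
For the middle term, introduce the predictions of the remaining signal and their mean square,
\begin{align}
f_{r,i}:=\EE\big[z_{r,i}\,\big|\,M_r,W,V,Q_r^{<i}\big]\,,\qquad\eta_r:=\frac1n\sum_i\EE|f_{r,i}|^2\,.
\end{align}
Lemma~\ref{lem:variance}(c), applied conditionally on $(W,V,Q_r^{<i})$, shows that $I(M_r:Q_{r,i}|WVQ_r^{<i})\leq3\kappa\,\EE|f_{r,i}|^2+256/d^2$. Summing over $i$ and $r$, we obtain from~\eqref{eq:chain} that
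\begin{align}\label{eq:master}
\sum_rI(M_r:G_r^n)\leq I(M:W)+n\kappa\Big(6+3\varepsilon+3\sum_r\eta_r\Big)+\frac{256\,nK}{d^2}\,.
\end{align}

\smallskip\noindent\emph{Step 2: Enlarging the subspaces.}
Call $\frac1n\sum_i\EE|v_i'|^2\in[0,1]$ the \emph{energy} of $(W,E_1,\dots,E_n)$. For a given receiver $r$, consider the update
\begin{align}
W^+:=(W,V,Q_r,M_r)\,,\qquad E_i^+:=E_i+\operatorname{span}\big\{\hat O_{j,r}^Tf_{r,i}:j\text{ a label}\big\}\,.
\end{align}
Each $E_i^+$ is a function of $W^+$, and its dimension exceeds that of $E_i$ by at most $2^{K+1}$. By~\eqref{eq:power}, \eqref{eq:entropy}, and $|v_i'|^2+|v_i''|^2\leq1$, the cost of the update is
\begin{align}\label{eq:cost}
I(M:W^+)-I(M:W)\leq I(M:VQ_r|W)+H(M_r)\leq4(1+\varepsilon)n\kappa\,.
\end{align}

In return, the energy grows by at least $\eta_r$. To see this, let $\Pi_i$ be the projector onto $E_i^+$. As $E_i\subseteq E_i^+$, we have $|\Pi_iv_i|^2=|v_i'|^2+|\Pi_iv_i''|^2$. Whichever label $j_i$ was sent, the vector $\hat O_{j_i,r}^Tf_{r,i}$ lies in $E_i^+$. Using that $f_{r,i}$ is a conditional expectation of $z_{r,i}$, we find
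\begin{align}
\EE|f_{r,i}|^2=\EE\ip{f_{r,i}}{z_{r,i}}=\EE\big\langle\hat O_{j_i,r}^Tf_{r,i}\,,\,\Pi_iv_i''\big\rangle\leq\sqrt{\EE|f_{r,i}|^2\;\EE|\Pi_iv_i''|^2}\,.
\end{align}
Thus $\EE|\Pi_iv_i''|^2\geq\EE|f_{r,i}|^2$, as claimed.

\smallskip\noindent\emph{Step 3: Iteration.}
Start with constant $W$ and $E_i=\{0\}$. As long as some receiver has $\eta_r>1/\sqrt K$, perform the update for that receiver and repeat Step~1 with fresh noise. The energy cannot exceed one, so there are fewer than $\sqrt K$ updates. In particular, the dimensions never exceed $L$. When the process stops, we have $\sum_r\eta_r\leq\sqrt K$, and~\eqref{eq:cost} gives $I(M:W)\leq4(1+\varepsilon)\sqrt K\,n\kappa$. Combining~\eqref{eq:master} with Lemma~\ref{lem:gauss} yields
\begin{align}
\frac1n\sum_rI(M_r:Y_r^n)\leq\kappa\Big(7\sqrt K+6+\varepsilon\big(4\sqrt K+3\big)\Big)+\frac{513K}{d^2}\leq7\big(\sqrt K+1\big)\kappa\,.
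\end{align}
The parameters $\varepsilon$, $L$, and $d$ do not depend on $n$, so Fano's inequality completes the proof.
\end{proof}

The converse does not use any secrecy condition, while the entangled code leaks nothing to any single unintended receiver. The separation~\eqref{eq:main} therefore also holds when each receiver is treated as an eavesdropper on all other messages. In this sense, the uselessness of entanglement found in~\cite{tbr} does not extend to many confidential messages.

\section{Discussion}\label{sec:discussion}

A quantum sender is enough to make entanglement useful for broadcasting, even when the channel is memoryless and every output is classical. The effect concerns the capacity itself, since our converses cover separable codes of all block lengths. The entanglement required is simple: one fixed state, shared between pairs of channel uses. All dependence on the messages sits in the classical labels, and the receivers use classical decoders.

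Several questions remain. By~\eqref{eq:trivial} and Theorem~\ref{thm:many}, the largest ratio $\Cent/\Csep$ for $K$ receivers is at least of order $\sqrt K$ and at most $K$. The square root arises from balancing the cost~\eqref{eq:cost} against the prediction terms in~\eqref{eq:master}, and we do not know a separable code that comes close to this bound. The separation is also multiplicative only. Both capacities are small, of order $1/d$ for fixed $K$, and our proof of Lemma~\ref{lem:split} gives no explicit value of $d$. Finally, we have not determined the smallest number of receivers for which entanglement helps, which lies between two and nine. By Theorem~\ref{thm:two}, an example with two receivers would need a converse for separable inputs that goes beyond the bound of Nair and El Gamal.

\appendix

\section{Information as variance}\label{app:variance}

Here we prove Lemma~\ref{lem:variance}. In cases (a) and (b), the density of $P_x$ is $1+t$ for a function $t$ that is linear in $x$. Under $\mu\otimes\mu$, the variable $t$ has a symmetric distribution and satisfies
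\begin{align}
|t|\leq1\,,\qquad\EE\,t^2=\frac{|x|^2}d\,,\qquad\EE\,t^4\leq\frac3{d^2}\,.
\end{align}
This follows from $\int\ip\xi v^2\mathrm d\mu=|v|^2/d$ and $\int\ip\xi v^4\mathrm d\mu=3|v|^4/(d^2+2d)$. These properties also hold for averages of admissible values of $x$, the last one by convexity of $t^4$. Expanding the logarithm and discarding odd powers gives
\begin{align}
D(P_x\|\mu\otimes\mu)=\EE\big[(1+t)\ln(1+t)\big]=\sum_{l\geq1}\frac{\EE\,t^{2l}}{2l(2l-1)}\,.
\end{align}
The first term is $\kappa|x|^2$. The sum of the others is positive for $x\neq0$ and at most $(\ln2-\frac12)\,\EE\,t^4\leq\delta$. By linearity of $t$,
\begin{align}
I(U:Y)=\EE\,D\big(P_{\EE[x|U]}\,\|\,\mu\otimes\mu\big)-D\big(P_{\EE x}\,\|\,\mu\otimes\mu\big)\,,
\end{align}
and~\eqref{eq:variance} follows.

In case (c), let $\bar x:=\EE x$, and let $\nu$ be the law of $\bar x/\sqrt d+N$. Then $I(x:Y)=\kappa\Var(x)-D(P_Y\|\nu)$. If $x'$ is an independent copy of $x$, Jensen's inequality and a Gaussian integral give
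\begin{align}
D(P_Y\|\nu)\leq\ln\int\Big(\frac{\mathrm dP_Y}{\mathrm d\nu}\Big)^2\mathrm d\nu=\ln\EE\exp\frac{\ip{x-\bar x}{x'-\bar x}}d\leq\frac{256}{d^2}\,.
\end{align}
For the last step, note that the exponent has mean zero and modulus at most $16/d\leq1$, and use $e^u\leq1+u+u^2$ for $|u|\leq1$. The same estimate holds conditionally on $U$. The claim now follows from $I(U:Y)=I(x:Y)-I(x:Y|U)$ and the law of total variance.\qed

\section{The splitting lemma}\label{app:split}

Let $\mathbb F$ be the free group with one generator $g_\alpha$ for each index, and let $\lambda$ be its left regular representation on $\ell^2(\mathbb F)$. For the operators $\lambda_\alpha:=\lambda(g_\alpha)$, the splitting is the one used by Haagerup and Pisier~\cite{hp}. Let $q_\alpha$ project onto the reduced words that begin with $g_\alpha^{-1}$. These projectors are mutually orthogonal. The operators $\lambda_\alpha(\id-q_\alpha)$ are partial isometries with mutually orthogonal ranges, since their ranges consist of words that begin with $g_\alpha$. We transfer this structure to finite dimensions with the following result.

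\begin{lemma}[Haagerup--Thorbj{\o}rnsen {\cite[Theorem B]{ht}}]\label{lem:ht}
There are unitary representations $\pi_k$ of $\mathbb F$ on $\CC^k$ such that $\lim_{k\to\infty}\|\pi_k(x)\|=\|\lambda(x)\|$ for every finite complex linear combination $x$ of group elements.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Take $d=2k$ and $U_\alpha:=\pi_k(g_\alpha)$, acting on $\CC^k\cong\RR^d$. For $k\geq L$, a real subspace of dimension at most $L$ is contained in the range of a complex isometry $J_k:\CC^L\to\CC^k$. It suffices to split the $U_\alpha$ on such ranges. Suppose that, for infinitely many $k$, there is a $J_k$ for which this is impossible.

Along a subsequence, $J_k^\dagger\pi_k(g)J_k$ converges for every $g\in\mathbb F$. The limit extends to a linear map $\varphi$ from the group algebra to the $L\times L$ matrices, and Lemma~\ref{lem:ht} gives $\|\varphi(x)\|\leq\|\lambda(x)\|$. Hence $\varphi$ extends continuously to the $C^*$-algebra generated by $\lambda(\mathbb F)$. It is unital and completely positive, being a limit of compressions of representations. By Arveson's extension theorem and Stinespring's theorem~\cite[Theorems 7.5 and 4.1]{paulsen}, there are a unital $*$-representation $\sigma$ of the algebra of \emph{all} bounded operators on $\ell^2(\mathbb F)$, and an isometry $J$, such that
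\begin{align}
\varphi(g)=J^\dagger\sigma(\lambda(g))J\qquad\text{for all }g\in\mathbb F\,.
\end{align}
Convergence at the elements $g_\alpha^{-1}g_\beta$ shows that, for large $k$ in the subsequence and all $x_\alpha\in\CC^L$,
\begin{align}
\Big|\sum_\alpha U_\alpha J_kx_\alpha\Big|^2\leq\Big|\sum_\alpha\sigma(\lambda_\alpha)Jx_\alpha\Big|^2+\varepsilon\sum_\alpha|x_\alpha|^2\,.
\end{align}
Let $e_\alpha$ be orthonormal vectors. By the last inequality, there is a linear contraction $\Theta$ with
\begin{align}
\Theta\big(\sigma(\lambda_\alpha)Jx\,\oplus\,\sqrt\varepsilon\,e_\alpha\otimes x\big)=U_\alpha J_kx\qquad\text{for all }\alpha\text{ and }x\in\CC^L\,.
\end{align}
Now define
\begin{align}
B_\alpha J_kx&:=\Theta\big(\sigma(\lambda_\alpha(\id-q_\alpha))Jx\,\oplus\,\sqrt\varepsilon\,e_\alpha\otimes x\big)\,,\\
B'_\alpha J_kx&:=\Theta\big(\sigma(\lambda_\alpha q_\alpha)Jx\,\oplus\,0\big)\,.
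\end{align}
Their sum is $U_\alpha J_kx$. The partial isometries $\sigma(\lambda_\alpha(\id-q_\alpha))$ have mutually orthogonal ranges, which gives the first inequality in~\eqref{eq:split}. The second follows from $\sum_\alpha\sigma(q_\alpha)\leq\id$. This contradicts the choice of $J_k$.
\end{proof}

\end{document}
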